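\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\polylog}{polylog}

\title{Efficient list-replicable learning with nearly optimal lists and samples}
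\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every class of $M$ binary concepts on $N$ points can be learned list replicably with a list of size $O(\log M\log N)$, but the known proof gives no explicit bound on samples or running time. We give a deterministic learner that attains this list size up to a factor $(\log\log MN)^3$ at every accuracy $\eps$. It uses $\polylog(MN)/\eps$ samples, and its running time is nearly linear in $MN/\eps$. For $\eps\ge1/\log M$, the same list size is attained with only $\log^2M/\eps$ samples, again up to a power of $\log\log MN$. We also show that lists of size $L\le M^{c}$ can require $\Omega(\log^2M/(\eps\log L))$ samples, so the list size and the sample size are then both nearly optimal. The main tool is a chain of Gibbs distributions in which a sample from each term predicts the next term.
\end{abstract}

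\section{Introduction}

Two runs of a learning algorithm on independent data usually return different hypotheses. \emph{List replicability}~\cite{CMY,DPVV} limits this variation: each data distribution must have a short list of accurate hypotheses that contains the output with high probability. Unlike replicability in the sense of~\cite{ILPS}, it does not ask the runs to share random bits.

For a class $\cC\subseteq\{-1,1\}^X$ with $M$ concepts on $N$ points, the best possible list size was determined only recently. Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHHLTa} conjectured the bound $O(\log M\log N)$.\footnote{Here $\log$ has base $2$ and $\ln$ has base $e$. Implied constants are absolute.} Zhang~\cite{Za} announced $O(\log^2M\log N)$, and a short proof by Gibbs weights, an empirical net and dimension reduction was given in~\cite{BHHLTb}. Zhang~\cite{Zb} then proved the conjecture, and showed that for $M=N$ a list of size $\Omega(\log^2N)$ is needed at every error below $1/2$.

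These theorems count hypotheses. As the authors of~\cite{BHHLTb} point out, their argument says nothing quantitative about samples or computation. The sharp bound of~\cite{Zb} rests on Morse theory and cell attachments. Its learner takes order $(N+\log(1/\delta))/\rho^2$ samples, where $\rho$ is a radius supplied by compactness. Ordinary learning needs only $O(\log(M/\delta)/\eps)$ samples and one pass over the $M\times N$ table of the class. Can lists of essentially optimal size be had at a comparable cost? We show that they can.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cC$ have $M\ge2$ concepts on $N\ge2$ points, let $0<\eps,\delta<1/2$, and put $\lambda=\log\log(MN)$. For each of the following two pairs $(L,n)$, the class has a deterministic $(\eps,\delta,L)$-list-replicable learner that uses $n$ samples and runs in time $(MN/\eps)\polylog(MN/(\eps\delta))$:
\begin{align*}
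\textup{(a)}\quad L&=O(\lambda^3\log M\log N),&
n&=O\Bigl(\frac{\lambda^2\log^2M\,\log^2N}{\eps}\log\frac L\delta\Bigr);\\
\textup{(b)}\quad L&=O\Bigl(\lambda^3\log M\log N+\frac{\log N}\eps\Bigr),&
n&=O\Bigl(\frac{\lambda^2\log^2M\,\log^2(1/\eps)}{\eps}\log\frac L\delta\Bigr).
\end{align*}
\end{theorem}

The learner is an explicit algorithm that reads the table of $\cC$ and a hard-wired array of numbers. The array is drawn at random once, within the same time bound. With probability $1-2^{-\Omega(L)}$ it is correct for all realizable distributions simultaneously, including those chosen with knowledge of the array.

The square of $\log M$ in the sample size cannot be avoided.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. For every $d\ge1$ there is a class of $M=2^d$ concepts on $d+1$ points such that, for $0<\eps\le1/24$ and $2\le L\le M^c$, every $(\eps,1/4,L)$-list-replicable learner, randomized or not, uses at least
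\[
\frac{c\log^2M}{\eps\log L}
\]
samples.
\end{theorem}

Thus, for $1/\log M\le\eps\le1/24$ and constant $\delta$, the learner in part (b) matches both the list size of~\cite{Zb} and the sample bound of Theorem~\ref{thm:lower} up to powers of $\lambda$. It does so in nearly the time needed to read the class. The method also works without realizability.

\begin{theorem}\label{thm:agnostic}
With $\cC,\eps,\delta$ as in Theorem~\ref{thm:main}, put $\lambda'=\log(\log(MN)/\eps)$. The class has a deterministic agnostic $(\eps,\delta,L)$-list-replicable learner, with outputs in $\cC$, for which
\[
L=O\Bigl(\frac{\lambda'^3\log M\log N}{\eps^2}\Bigr),\qquad
n=O\Bigl(\frac{\lambda'^2\log^2M}{\eps^2}\log\frac L\delta\Bigr),
\]
and whose running time is $(MN/\eps^2)\polylog(MN/(\eps\delta))$.
\end{theorem}

The main new ingredient is a net. In~\cite{BHHLTb}, distributions are encoded by Gibbs weights, and the set of encodings has a net of log-size $O(\log^2M\log N)$. The closest subsequent work is a two-sided Gibbs construction in~\cite{Zb}, which lowers this to $O(\log^{3/2}M\log N)$. We obtain $O(\lambda^3\log M\log N)$, with an encoding that is computed by one convex program and is almost as insensitive to sampling noise as plain Gibbs weights.

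The other ingredients are adapted from earlier work. Replicable learners built on correlated sampling appear in~\cite{GKM,Bun}, and~\cite{Bun} learns finite classes with shared randomness from a number of samples quadratic in $\log M$. Fixing a few seeds by a union bound is Newman's idea~\cite{Newman}, and the passage between mutual information and packing numbers is standard in statistics~\cite{YB}. Theorem~\ref{thm:lower} is in the spirit of the isoperimetric lower bounds of~\cite{HIKLY} and the bounds on quantized Fisher information of~\cite{BHO}. Related sample lower bounds are known for list-replicable bias estimation~\cite{CBPV} and for realizable learning with shared randomness~\cite{LMPS,Zc}.

Three gaps remain. We do not remove the factor $\lambda^3$, so the list size of~\cite{Zb} is still the smallest known when cost is ignored. For $\eps$ much smaller than $1/\log M$, part (a) has nearly optimal lists and part (b) has nearly optimal samples, but we do not obtain both at once. Finally, we have no efficient deterministic construction of the array.

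\paragraph{AI methodology.} The proofs and the text of this paper were produced by an AI system.

\paragraph{Paper organization.} Sections~\ref{sec:prelims} and~\ref{sec:overview} contain the notation and an outline. Section~\ref{sec:chains} constructs the encoding and shows how to round it. Theorems~\ref{thm:main} and~\ref{thm:agnostic} are proved in Section~\ref{sec:main}, and Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\subsection{Preliminaries}\label{sec:prelims}

Write $\cC=\{c_1,\dots,c_M\}$, and let $Z=X\times\{-1,1\}$ be the set of examples. For a distribution $\mu$ on $Z$ and $h\colon X\to\{-1,1\}$, let $\loss_\mu(h)=\mu\{(x,y):h(x)\ne y\}$. The \emph{excess loss} of $h$ is $\loss_\mu(h)-\min_i\loss_\mu(c_i)$, and $\mu$ is \emph{realizable} if this minimum is $0$.

\begin{definition}
A learner using $n\ge1$ independent samples is \emph{$(\eps,\delta,L)$-list replicable} if every realizable $\mu$ has a set of at most $L$ hypotheses, each of loss at most $\eps$, that contains the output with probability at least $1-\delta$. In the \emph{agnostic} version, $\mu$ is arbitrary and loss is replaced by excess loss.
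\end{definition}

Running time counts operations on real numbers, including $\exp$ and $\ln$.

Let $\cP_M$ be the probability simplex on $[M]$. The \emph{error profile} of $q\in\cP_M$ is the vector $e_q\in[0,1]^Z$ with
\[
e_q(x,y)\coloneqq\sum_iq_i\one[c_i(x)\ne y].
\]
It is linear in $q$, and it satisfies $\norm{e_q-e_{q'}}_\infty\le\norm{q-q'}_1$ and $e_q(x,1)+e_q(x,-1)=1$.

For a real vector $u$, let $g(u)$ be the Gibbs distribution, with $g(u)_i$ proportional to $\exp(u_i)$. The derivative of $g$ in direction $v$ has $\ell_1$ norm $\E_{g(u)}|v-\E_{g(u)}v|\le\norm v_\infty$. Hence
\begin{equation}\label{eq:softmax}
\norm{g(u)-g(u')}_1\le\norm{u-u'}_\infty.
\end{equation}

\paragraph{Information-theoretic tools.}
Relative entropy and mutual information are in natural units. We use the inequalities of Hoeffding, Pinsker and Fano, and the variational inequality
\begin{equation}\label{eq:variational}
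\E_Q\psi\le\KL QP+\ln\E_P\exp(\psi).
\end{equation}
For a random variable $Y\ge0$ and $t\ge0$, the bound $\exp(-y)\le1-y+y^2/2$ on $[0,\infty)$ gives
\begin{equation}\label{eq:lowertail}
\E\exp\bigl(-t(Y-\E Y)\bigr)\le\exp\bigl(t^2\,\E[Y^2]/2\bigr).
\end{equation}

Put $R(q)=\sum_iq_i\ln(Mq_i)\in[0,\ln M]$. We will minimize functions of the form $F(\bq)=J(\bq)+\frac1\beta\sum_jR(q_j)$, where $\bq=(q_j)_j$ ranges over a product of copies of $\cP_M$ and $J$ is smooth and convex. If $\bq$ has positive entries, then for every $\bq'$,
\begin{equation}\label{eq:bregman}
F(\bq')\ge F(\bq)+\ip{\nabla F(\bq)}{\bq'-\bq}+\frac1\beta\sum_j\KL{q'_j}{q_j}.
\end{equation}
The minimizer of $F$ is unique. Its entries are positive, because $t\ln t$ has slope $-\infty$ at $0$. When $\bq$ is the minimizer, the inner product in~\eqref{eq:bregman} therefore vanishes.

\subsection{Overview of the proof}\label{sec:overview}

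Following~\cite{BHHLTb}, we encode $\mu$ by a Gibbs distribution on the concepts. The list size will be the logarithm of the size of a net for the possible encodings. For plain Gibbs weights the rounding described below already gives a polylogarithmic list at constant accuracy. The work lies in making the net nearly as small as possible.

\begin{itemize}
\item \textbf{A chain of distributions.}
We replace the single distribution by a chain $q_0,\dots,q_k$ with $k=O(\lambda)$. Only $q_0$ interacts with the data. Each $q_j$ is rewarded for having high entropy, with inverse temperature $\beta\approx k\log M$. Consecutive error profiles are held together by a soft maximum, with inverse temperature $\alpha\approx k\log N$. The encoding is $q_k$.

\item \textbf{Each sample pays for a larger one.}
A draw from $q_{j+1}$ can carry $\ln M$ units of information about the chain. However, $s$ draws from $q_j$ predict $q_{j+1}$ to within relative entropy $\alpha\beta/(8s)$. Once they are known, $2s$ draws from $q_{j+1}$ carry only $\alpha\beta/4$ units in total, whatever the value of $s$. After $k$ doublings we have located $q_k$ very precisely with $O(k\alpha\beta)$ units. Fano's inequality turns this into a net.

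\item \textbf{Rounding with fixed seeds.}
A seed for correlated sampling converts $q_k$ into a few concepts, and we take their majority vote. A union bound over the net shows that $O(k\alpha\beta)$ fixed seeds behave like random ones for every encoding. The learner looks for a seed whose answer repeats on most of several independent batches of data. Each seed contributes at most one hypothesis to the list. The net is used only in the analysis.
\end{itemize}

\section{Gibbs chains}\label{sec:chains}

Throughout this section, fix $0<\gamma,\tau<1$. Put
\begin{equation}\label{eq:parameters}
\alpha=\frac{2k\ln(2N)}\gamma,\qquad\beta=\frac{2(k+1)\ln M}\gamma,
\end{equation}
where $k$ is the least positive integer for which these values satisfy
\begin{equation}\label{eq:length}
2^k\ge16\alpha^2\beta^2\ln(8N)/\tau^2.
\end{equation}
The right side is polynomial in $k$, so $k=O\bigl(\log(\log(MN)/(\gamma\tau))\bigr)$.

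\subsection{The convex program}

A \emph{chain} is a tuple $\bq=(q_0,\dots,q_k)\in\cP_M^{k+1}$. Its \emph{energy} is
\[
E(\bq)\coloneqq\sum_{j=1}^k\Phi(e_{q_j}-e_{q_{j-1}})+\frac1\beta\sum_{j=0}^kR(q_j),
\qquad
\Phi(v)\coloneqq\frac1\alpha\ln\sum_{z\in Z}\exp(\alpha v(z)).
\]
Let $\varphi\colon[0,1]\to\R$ be smooth, convex and nondecreasing, with $\varphi(0)=0$. For a distribution $\mu$ on $Z$, let $\bq(\mu)$ be the minimizer of
\[
F_\mu(\bq)\coloneqq\E_{z\sim\mu}\,\varphi(e_{q_0}(z))+E(\bq).
\]

\begin{lemma}\label{lem:accuracy}
The chain $\bq=\bq(\mu)$ satisfies
\[
\E_\mu\varphi(e_{q_0})+\norm{e_{q_k}-e_{q_0}}_\infty\le\varphi(1)\min_i\loss_\mu(c_i)+\gamma.
\]
\end{lemma}

\begin{proof}
A difference $v$ of two error profiles has $v(x,-y)=-v(x,y)$, so $\Phi(v)\ge\max_zv(z)=\norm v_\infty$. Since $R\ge0$, the left side is at most $F_\mu(\bq)$. Now compare with the chain whose terms are all the point mass at $i$. Its energy is $k\ln(2N)/\alpha+(k+1)\ln M/\beta=\gamma$, and its first term in $F_\mu$ is $\varphi(1)\loss_\mu(c_i)$.
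\end{proof}

The \emph{potential} of a chain is the vector $u(\bq)\in\R^M$ given by
\[
u(\bq)_i\coloneqq-\beta\loss_\nu(c_i),\qquad\text{where }\nu=g\bigl(\alpha(e_{q_k}-e_{q_{k-1}})\bigr).
\]
By~\eqref{eq:softmax},
\begin{equation}\label{eq:potential}
\norm{u(\bq)-u(\bq')}_\infty\le\alpha\beta\bigl(\norm{e_{q_k}-e_{q'_k}}_\infty+\norm{e_{q_{k-1}}-e_{q'_{k-1}}}_\infty\bigr).
\end{equation}
Call $\bq$ a \emph{Gibbs chain} if it has the least energy among chains with the same $q_0$. Every $\bq(\mu)$ is a Gibbs chain. For a Gibbs chain, the first-order condition in $q_k$ reads
\[
q_k=g(u(\bq)).
\]
Let $U\subseteq\R^M$ be the set of potentials of all Gibbs chains. This set does not depend on $\varphi$.

Potentials can be computed by mirror descent. We include the usual argument~\cite{LFN}.

\begin{lemma}\label{lem:compute}
Put $\kappa=4\alpha+\max\varphi''$. Given $\mu$, a vector within $\ell_\infty$ distance $\tau$ of $u(\bq(\mu))$ can be computed deterministically in time $O(MN\cdot k\kappa\beta\log(\alpha\beta/\tau))$.
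\end{lemma}

\begin{proof}
Write $F_\mu=J+\frac1\beta\sum_jR(q_j)$ and $D(\bq,\bq')=\sum_j\KL{q_j}{q'_j}$. The second derivative of $\Phi$ in direction $v$ is at most $\alpha\norm v_\infty^2$. So the second derivative of $J$ in direction $(d_j)_j$ is at most $\kappa\sum_j\norm{d_j}_1^2$. By Pinsker's inequality and the convexity of $J$, the function
\[
S_t(\bq)=J(\bq^t)+\ip{\nabla J(\bq^t)}{\bq-\bq^t}+\frac1\beta\sum_jR(q_j)+\kappa D(\bq,\bq^t)
\]
satisfies $F_\mu\le S_t\le F_\mu+\kappa D(\cdot,\bq^t)$. Let $\bq^0$ consist of uniform distributions, and let $\bq^{t+1}$ minimize $S_t$. Explicitly,
\[
q_j^{t+1}=g\left(\frac{\kappa\ln q_j^t-\nabla_jJ(\bq^t)}{\kappa+1/\beta}\right),
\]
so a step takes time $O(kMN)$. For $\bq=\bq(\mu)$ we have
\[
(\kappa+1/\beta)D(\bq,\bq^{t+1})=S_t(\bq)-S_t(\bq^{t+1})
\le F_\mu(\bq)+\kappa D(\bq,\bq^t)-F_\mu(\bq^{t+1})\le\kappa D(\bq,\bq^t).
\]
Also $D(\bq,\bq^0)\le(k+1)\ln M\le\beta$. After $t=O(\kappa\beta\log(\alpha\beta/\tau))$ steps, Pinsker's inequality and~\eqref{eq:potential} give $\norm{u(\bq^t)-u(\bq)}_\infty\le2\alpha\beta\sqrt{2D(\bq,\bq^t)}\le\tau$.
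\end{proof}

\subsection{A nearly optimal net}

We first show that a sample from one term of a Gibbs chain predicts the next term. The predictor does not need to know the chain.

\begin{lemma}\label{lem:predict}
For each $0\le j<k$ there is a map $Q_j\colon\cP_M\to\cP_M$ with the following property. If $\bq$ is any Gibbs chain and $\widehat q$ is the empirical distribution of $s$ independent draws from $q_j$, then
\[
\E\,\KL{q_{j+1}}{Q_j(\widehat q)}\le\frac{\alpha\beta}{8s}.
\]
\end{lemma}

\begin{proof}
For $p_j,\dots,p_k\in\cP_M$, consider
\[
T(p_j;p_{j+1},\dots,p_k)=\sum_{l=j+1}^k\Bigl(\Phi(e_{p_l}-e_{p_{l-1}})+\frac1\beta R(p_l)\Bigr).
\]
Let $V(p_j)$ be its minimum over $p_{j+1},\dots,p_k$, and let $Q_j(p_j)$ be the value of $p_{j+1}$ at the minimizer. Since $T$ is jointly convex, $V$ is convex.

Write $\bq_+=(q_{j+1},\dots,q_k)$. Applying~\eqref{eq:bregman} at the minimizer of $T(\widehat q;\cdot)$ gives
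\[
\frac1\beta\KL{q_{j+1}}{Q_j(\widehat q)}\le T(\widehat q;\bq_+)-V(\widehat q).
\]
By Jensen's inequality, $\E V(\widehat q)\ge V(q_j)$. Moreover $V(q_j)=T(q_j;\bq_+)$, because $\bq$ is a Gibbs chain. With $\nu=g(\alpha(e_{q_{j+1}}-e_{q_j}))$, it follows that
\[
\frac1\beta\E\,\KL{q_{j+1}}{Q_j(\widehat q)}
\le\E\bigl[T(\widehat q;\bq_+)-T(q_j;\bq_+)\bigr]
=\frac1\alpha\E\ln\sum_z\nu(z)\exp\bigl(\alpha(e_{q_j}(z)-e_{\widehat q}(z))\bigr).
\]
We finish as in the net argument of~\cite{BHHLTb}. Each $e_{\widehat q}(z)$ is an average of $s$ independent Bernoulli variables of mean $e_{q_j}(z)$. By Hoeffding's lemma, each exponential has expectation at most $\exp(\alpha^2/(8s))$. Moving the expectation inside the logarithm bounds the right side by $\alpha/(8s)$.
\end{proof}

\begin{proposition}\label{prop:net}
The set $U$ has a $\tau$-net $\cN\subseteq U$ in the $\ell_\infty$ norm with
\[
\ln|\cN|\le2\ln(2M)+\frac{k\alpha\beta}2=O\Bigl(\frac{k^3\log M\log N}{\gamma^2}\Bigr).
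\]
\end{proposition}

\begin{proof}
Let $A$ be a finite set of Gibbs chains whose potentials are pairwise more than $\tau$ apart. It suffices to prove the stated bound for $\ln|A|$, since the potentials of a largest such set form a $\tau$-net.

Choose $\bq\in A$ uniformly. Given $\bq$, let $S_j$ consist of $2^j$ draws from $q_j$ for $0\le j\le k$, with all draws independent. Let $\widehat q_j$ be the empirical distribution of $S_j$.

We first bound the information in these samples. Clearly $I(\bq;S_0)\le\ln M$. The quantity $I(\bq;S_{j+1}\mid S_0,\dots,S_j)$ is the expected relative entropy of the product law $q_{j+1}^{\otimes2^{j+1}}$ with respect to the conditional law of $S_{j+1}$ given $S_0,\dots,S_j$. Replacing this conditional law by any other law determined by $S_0,\dots,S_j$ can only increase the expectation. We use $Q_j(\widehat q_j)^{\otimes2^{j+1}}$. Lemma~\ref{lem:predict} gives
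\[
I(\bq;S_{j+1}\mid S_0,\dots,S_j)\le2^{j+1}\,\E\,\KL{q_{j+1}}{Q_j(\widehat q_j)}\le\frac{\alpha\beta}4.
\]
By the chain rule, $I(\bq;S_0,\dots,S_k)\le\ln M+k\alpha\beta/4$.

Next we recover $\bq$ from the samples. Put $\eta=\sqrt{2^{-k}\ln(8N)}$. By Hoeffding's inequality, the bounds $\norm{e_{\widehat q_j}-e_{q_j}}_\infty\le\eta$ for $j=k-1$ and $j=k$ both hold, except with probability at most $4N\exp(-2^k\eta^2)=1/2$. When they hold, \eqref{eq:potential} and~\eqref{eq:length} give
\[
\norm{u(\widehat q_0,\dots,\widehat q_k)-u(\bq)}_\infty\le2\alpha\beta\eta\le\tau/2.
\]
No other member of $A$ has its potential this close, so we identify $\bq$ with probability at least $1/2$. Fano's inequality yields $\frac12\ln|A|\le\ln2+\ln M+k\alpha\beta/4$.
\end{proof}

\subsection{Sensitivity to the sample}

Because all terms of the chain are optimized together, noise entering at $q_0$ is not amplified on its way to $q_k$.

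\begin{lemma}\label{lem:stable}
Let $\widehat\mu$ be the empirical distribution of $s$ independent examples from $\mu$, and put $\bq=\bq(\mu)$ and $\bq'=\bq(\widehat\mu)$. Then
\[
\E\norm{q'_k-q_k}_1\le\beta\sqrt{\frac{\E_\mu\bigl[\varphi'(e_{q_0})^2\bigr]}s}.
\]
\end{lemma}

\begin{proof}
The gradients of $F_{\widehat\mu}$ and $F_\mu$ at $\bq$ differ only in the $q_0$ coordinates, and there by the vector $\xi$ with
\[
\xi_i=\E_{\widehat\mu}Y_i-\E_\mu Y_i,\qquad Y_i(x,y)=\varphi'(e_{q_0}(x,y))\,\one[c_i(x)\ne y]\ge0.
\]
We have $F_{\widehat\mu}(\bq')\le F_{\widehat\mu}(\bq)$ and $\ip{\nabla F_\mu(\bq)}{\bq'-\bq}=0$. Applying~\eqref{eq:bregman} to $F_{\widehat\mu}$ and then using~\eqref{eq:variational}, we get
\[
\KL{q'_k}{q_k}\le-\beta\ip\xi{q'_0-q_0}-\KL{q'_0}{q_0}
\le\beta\ip\xi{q_0}+\ln\sum_iq_{0,i}\exp(-\beta\xi_i).
\]
The first term on the right has mean zero. By~\eqref{eq:lowertail} and independence, $\E\exp(-\beta\xi_i)\le\exp(\beta^2\E_\mu[Y_i^2]/(2s))$. Jensen's inequality now gives $\E\,\KL{q'_k}{q_k}\le\beta^2\E_\mu[\varphi'(e_{q_0})^2]/(2s)$, and Pinsker's inequality finishes the proof.
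\end{proof}

\subsection{Rounding with fixed seeds}

Fix an integer $m\ge1$. A \emph{seed} is an $m\times M$ array $(\omega_{t,i})$ of independent exponential variables of mean $1$. It maps $u\in\R^M$ to the tuple $\sigma(u)\in[M]^m$ whose $t$th entry is the index $i$ maximizing $u_i-\ln\omega_{t,i}$. Ties go to the smallest index. This is the usual form of correlated sampling, and for fixed $u$ the tuple $\sigma(u)$ has law $g(u)^{\otimes m}$. Given $L$ independent seeds, write $\sigma_1,\dots,\sigma_L$ for their maps.

\begin{proposition}\label{prop:round}
Let $\cB$ be a family of subsets of $[M]^m$, and let $L\ge10^4\ln(|\cN|^2+|\cN||\cB|)$. With probability at least $1-\exp(-L/10^4)$, the seeds have the following two properties.
\begin{enumerate}
\item[\textup{(i)}] For all $v\in\cN$, $u\in U$ and $\widetilde u\in\R^M$ with $\norm{\widetilde u-u}_\infty\le\tau$, the fraction of $r\in[L]$ with $\sigma_r(\widetilde u)\ne\sigma_r(v)$ is at most $m\norm{g(u)-g(v)}_1+5m\tau+\frac1{100}$.
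\item[\textup{(ii)}] For all $v\in\cN$ and $B\in\cB$, the fraction of $r\in[L]$ with $\sigma_r(v)\in B$ is at most $g(v)^{\otimes m}(B)+\frac1{100}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $v,v'\in\cN$, put $p=g(v)$ and $p'=g(v')$, and consider one row of one seed. The probability that $v$ and $v'$ both select $i$ is
\[
\Bigl(\sum_l\max(p_l/p_i,\,p'_l/p'_i)\Bigr)^{-1}\ge\frac{\min(p_i,p'_i)}{\sum_l\max(p_l,p'_l)}.
\]
Summing over $i$ shows that they select different indices with probability at most $\norm{p-p'}_1$.

The probability that $i$ wins at $v'$ by a margin greater than $4\tau$ equals the probability that it wins after $v'_i$ is lowered by $4\tau$. This is at least $\exp(-4\tau)p'_i$. So the winning margin at $v'$ is at most $4\tau$ with probability at most $4\tau$.

Let $A_{v,v'}$ be the event that, in some row of a seed, the selections differ or the margin at $v'$ is at most $4\tau$. Its probability is at most $m\norm{p-p'}_1+4m\tau$. Consider the events $A_{v,v'}$ together with the events $\{\sigma(v)\in B\}$. There are at most $\exp(L/10^4)$ of them. By Hoeffding's inequality, the frequency of any one among the $L$ seeds exceeds its probability by more than $1/100$ with probability at most $\exp(-L/5000)$. With the claimed probability, this happens for none of them.

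This gives (ii). For (i), take $v'\in\cN$ within $\tau$ of $u$. Then $\norm{\widetilde u-v'}_\infty\le2\tau$, so outside $A_{v,v'}$ we have $\sigma(\widetilde u)=\sigma(v')=\sigma(v)$. Finally, $\norm{p-p'}_1\le\norm{g(v)-g(u)}_1+\tau$ by~\eqref{eq:softmax}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:agnostic}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $w=2N$ in part (a) and $w=\lceil4/\eps\rceil$ in part (b). If $\lceil4/\eps\rceil>2N$, then (a) implies (b), so we may assume $w\le2N$. Set
\[
m=\lceil50\ln(100w)\rceil,\qquad\gamma=\frac18,\qquad\tau=\frac1{600m},\qquad\varphi(t)=\frac{8t^2}\eps.
\]
Then $k=O(\lambda)$ and $\beta=O(\lambda\log M)$, and Proposition~\ref{prop:net} gives $\ln|\cN|=O(\lambda^3\log M\log N)$.

\medskip\noindent\emph{The seeds.}
For $\sigma\in[M]^m$, let $h_\sigma$ be the majority vote of the $m$ concepts it names, with ties resolved as $1$. For $T\subseteq Z$, let $B_T$ be the set of $\sigma$ such that $h_\sigma$ misclassifies some example in $T$. For $v\in\cN$, put
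\[
G_v=\{z\in Z:e_{g(v)}(z)\le2/5\}.
\]
Hoeffding's inequality gives
\begin{equation}\label{eq:test}
g(v)^{\otimes m}(B_T)\le w\exp(-m/50)\le\frac1{100}\qquad\text{if }T\subseteq G_v\text{ and }|T|\le w.
\end{equation}
Take $\cB=\{B_{G_v}:v\in\cN\}$ in part (a), and $\cB=\{B_T:|T|\le w\}$ in part (b). These families have sizes at most $|\cN|$ and $(2N+1)^w$. Proposition~\ref{prop:round} therefore applies with $L$ as in the theorem. Fix seeds with properties (i) and (ii). They form the hard-wired array.

\medskip\noindent\emph{The learner.}
Let $s=\lceil(200m\beta)^2/\eps\rceil$ and $b=\lceil72\ln(8L/\delta)\rceil$.
\begin{enumerate}
\item Draw $b$ batches of $s$ examples. For each batch, with empirical distribution $\widehat\mu$, use Lemma~\ref{lem:compute} to find $\widetilde u$ within $\tau$ of $u(\bq(\widehat\mu))$. Compute $\sigma_1(\widetilde u),\dots,\sigma_L(\widetilde u)$.
\item Say that seed $r$ \emph{proposes} $h_\sigma$ if $\sigma_r(\widetilde u)=\sigma$ for at least two thirds of the batches.
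\item Draw $O(\log(L/\delta)/\eps)$ fresh examples. Output the first proposed hypothesis whose empirical loss on them is at most $3\eps/4$. If there is none, output $c_1$.
\end{enumerate}
The number of samples is as claimed. Apart from reading the samples and the $b$ calls to Lemma~\ref{lem:compute}, the work is $O(bLm(M+N))$ up to logarithmic factors. Since $\kappa=O(\alpha+1/\eps)$, the time bound follows.

\medskip\noindent\emph{Most seeds are stable.}
Fix a realizable $\mu$, put $\bq=\bq(\mu)$, and choose $v\in\cN$ within $\tau$ of $u(\bq)$. Thus $\norm{g(v)-q_k}_1\le\tau$. Let $\pi_r(\sigma)$ be the probability, over one batch, that $\sigma_r(\widetilde u)=\sigma$.

Lemma~\ref{lem:accuracy} gives $\E_\mu\varphi(e_{q_0})\le1/8$. As $\varphi'^2=32\varphi/\eps$, the bound in Lemma~\ref{lem:stable} is at most $2\beta/\sqrt{\eps s}\le1/(100m)$. Apply (i) with $u=u(\bq(\widehat\mu))$ and average over the batch:
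\begin{equation}\label{eq:stable-seeds}
\frac1L\sum_r\bigl(1-\pi_r(\sigma_r(v))\bigr)\le\frac1{100}+6m\tau+\frac1{100}\le\frac3{100}.
\end{equation}
Call $r$ \emph{stable} if $\pi_r(\sigma_r(v))\ge3/4$. By Markov's inequality, at least a fraction $0.88$ of the seeds are stable.

\medskip\noindent\emph{Most seeds are accurate.}
We have $\mu\{e_{q_0}>1/4\}\le(1/8)/\varphi(1/4)=\eps/4$. Off this set, Lemma~\ref{lem:accuracy} gives $e_{g(v)}\le1/4+1/8+\tau\le2/5$. Hence $\mu(G_v)\ge1-\eps/4$.

Call $r$ \emph{accurate} if $h_{\sigma_r(v)}$ has loss at most $\eps/2$. If $r$ is inaccurate, then $h_{\sigma_r(v)}$ misclassifies a subset of $G_v$ of mass greater than $\eps/4$. In part (a), we conclude from (ii) and~\eqref{eq:test}, with $T=G_v$, that at most a fraction $0.02$ of the seeds are inaccurate.

In part (b), draw $w$ examples from $\mu$, and let $T$ be the set of those that lie in $G_v$. Each inaccurate seed has $\sigma_r(v)\in B_T$ with probability at least $1-(1-\eps/4)^w>1/2$. So some choice of $T$ has this property for at least half of the inaccurate seeds. By (ii) and~\eqref{eq:test}, at most a fraction $0.04$ of the seeds are inaccurate.

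In both parts, some seed $r^*$ is stable and accurate.

\medskip\noindent\emph{The list.}
Define
\[
\mathcal L_\mu=\{h_\sigma:\pi_r(\sigma)>1/2\text{ for some }r,\text{ and }\loss_\mu(h_\sigma)\le\eps\}.
\]
It has at most $L$ members. For fixed $r$, the tuples with $\pi_r(\sigma)\le1/2$ can be split into at most three groups, each of probability at most $1/2$: start from singletons and merge two groups whenever their total is at most $1/2$. By Hoeffding's inequality, a given group receives two thirds of the batches with probability at most $\exp(-b/18)$. Likewise, $r^*$ fails to propose $h_{\sigma_{r^*}(v)}$ with probability at most $\exp(-b/72)$. These events have total probability at most $\delta/2$.

Condition on batches for which none of them occurs. There are at most $L$ proposals. By the multiplicative Chernoff bound, with probability at least $1-\delta/2$, every proposal of loss at most $\eps/2$ passes the test in step 3 and every proposal of loss above $\eps$ fails it. The output then belongs to $\mathcal L_\mu$.
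\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Take $m=1$, $\gamma=\tau=\eps/600$ and $\varphi(t)=t$. Then $k=O(\lambda')$ and $\ln|\cN|=O(\lambda'^3\log M\log N/\eps^2)$.

By Hoeffding's inequality, there is $w=O(\log M/\eps^2)$ such that every $\mu$ has an empirical distribution $\mu'$ on $w$ examples under which each concept has the same excess loss to within $\eps/8$. Let $\cB$ consist of the sets
\[
B_{\mu'}=\{i:c_i\text{ has excess loss greater than }3\eps/8\text{ under }\mu'\},
\]
where $\mu'$ ranges over all empirical distributions on $w$ examples. Since $|\cB|\le(2N)^w$, Proposition~\ref{prop:round} supplies seeds with $L$ as claimed.

Run the same learner with $s=\lceil(100\beta)^2\rceil$. In step 3, draw $O(\log(M/\delta)/\eps^2)$ examples and test whether the empirical excess loss is at most $3\eps/4$. With probability $1-\delta/2$, all excess losses are estimated to within $\eps/4$. The sample and time bounds follow as before.

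Fix $\mu$, and define $\bq$ and $v$ as above. Lemma~\ref{lem:stable} again gives~\eqref{eq:stable-seeds}. By Lemma~\ref{lem:accuracy}, a concept drawn from $g(v)$ has expected excess loss at most $\gamma+\tau=\eps/300$. Its excess loss is therefore above $\eps/4$ with probability at most $1/75$.

For the $\mu'$ that approximates $\mu$, the set $B_{\mu'}$ contains every concept of excess loss above $\eps/2$, and only concepts of excess loss above $\eps/4$. By (ii), at most a fraction $1/75+1/100$ of the seeds select at $v$ a concept of excess loss above $\eps/2$. So some stable seed selects a concept of excess loss at most $\eps/2$. The last step of the previous proof now applies with excess loss in place of loss.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We place distributions on a grid. An accurate output reveals $\Omega(d)$ units of information about the grid point, while a short list keeps the law of the output from changing quickly between neighbors. The two facts are compared through the logarithmic Sobolev inequality for $\Gamma=\{-K,\dots,K\}^d$ with its uniform measure:
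\begin{equation}\label{eq:lsi}
\Ent(f^2)\coloneqq\E\Bigl[f^2\ln\frac{f^2}{\E f^2}\Bigr]\le\frac{C_0K^2}{|\Gamma|}\sum_{\{\theta,\theta'\}}\bigl(f(\theta)-f(\theta')\bigr)^2.
\end{equation}
The sum is over the edges of the grid, and $C_0$ is absolute. This follows from the inequality for cycles in~\cite{DSC} by reflection and tensorization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $X=\{0,1,\dots,d\}$, and let $\cC$ consist of all concepts with value $1$ at $0$. Suppose a learner uses $n$ samples, and let $K$ be the least positive integer with $dK^2\ge192\eps n$. For $\theta\in\Gamma$, give weight $8n$ to the example $(0,1)$ and weight $\theta_x^2$ to $(x,\sign\theta_x)$ for $1\le x\le d$. Normalizing gives a realizable distribution $\mu_\theta$.

Draw an independent Poisson number of copies of each example, with mean equal to its weight. Shuffle them and run the learner on the first $n$, returning a fixed hypothesis if there are fewer. By Chebyshev's inequality, there are fewer with probability less than $1/4$. Given their number, the shuffled examples are independent draws from $\mu_\theta$. So the output lies in the list of $\mu_\theta$ with probability at least $1/2$.

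Let $P_h(\theta)$ be the probability of the output $h$, and put
\[
f_h(\theta)=\Bigl(\sqrt{P_h(\theta)}-1/\sqrt{8L}\Bigr)_+.
\]
For every $\theta$ we have $\sum_hf_h(\theta)^2\le1$. By the triangle inequality in $\ell_2$, the part of this sum over the list of $\mu_\theta$ is at least $(1/\sqrt2-1/\sqrt8)^2=1/8$.

\medskip\noindent\emph{The entropies are large.}
Let $A_h=\{\theta:\loss_{\mu_\theta}(h)\le\eps\}$. For $\theta\in A_h$,
\[
\sum_{x=1}^d\frac{\theta_x^2}{K^2}\,\one[\theta_xh(x)<0]\le\frac{\eps(8n+dK^2)}{K^2}\le\frac d{12}.
\]
For uniform $\theta$, the summands are independent, lie in $[0,1]$, and have mean $(K+1)/(6K)\ge1/6$. Hence $A_h$ has measure at most $\exp(-d/72)$. Apply~\eqref{eq:variational} to the measure proportional to $f_h^2$, with $\psi=\frac d{72}\one_{A_h}$, and sum over $h$:
\begin{equation}\label{eq:entropy-large}
\sum_h\Ent(f_h^2)\ge\sum_h\Bigl(\frac d{72}\E[f_h^2\one_{A_h}]-\E[f_h^2]\ln2\Bigr)\ge\frac d{576}-\ln2.
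\end{equation}

\medskip\noindent\emph{The differences along edges are small.}
For $1\le x\le d$, let $W_x$ be the sum of the labels of all examples drawn at $x$. These variables are independent, the law of $W_x$ depends only on $\theta_x$, and the law of the output given $(W_x)_x$ does not depend on $\theta$. If $P_h(\theta)>0$, let $D_x(h,\theta)$ be the relative entropy of the law of $W_x$ given the output $h$ with respect to its unconditional law. Relative entropy with respect to a product measure is superadditive, so
\begin{equation}\label{eq:superadditive}
\sum_xD_x(h,\theta)\le\ln(1/P_h(\theta)).
\end{equation}
By~\eqref{eq:variational} and~\eqref{eq:lowertail}, optimized over $t$, every nonnegative function $Y$ of $W_x$ satisfies
\begin{equation}\label{eq:transport}
\E_\theta Y-\E_\theta[Y\mid h]\le\sqrt{2\,\E_\theta[Y^2]\,D_x(h,\theta)}.
\end{equation}

Consider an edge $\{\theta,\theta'\}$ in direction $x$ with $f_h(\theta)>f_h(\theta')$. Write $P=P_h(\theta)$ and $P'=P_h(\theta')$, so that $P>P'$ and $P>1/(8L)$. The contribution of the edge is at most $(\sqrt P-\sqrt{P'})^2\le(P-P')^2/P$.

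Suppose first that $\theta_x\ne0$. The law of $W_x$ under $\theta'$ then has a density $\rho$ with respect to its law under $\theta$, and $P'/P=\E_\theta[\rho\mid h]$. A direct computation for Poisson laws gives
\[
\E_\theta[\rho^2]=\exp\bigl(((\theta'_x)^2-\theta_x^2)^2/\theta_x^2\bigr)\le e^9.
\]
By~\eqref{eq:transport} with $Y=\rho$, the contribution is at most $2e^9PD_x(h,\theta)$.

Suppose next that $\theta_x=0$. The law of $W_x$ under $\theta$ has density $\rho=e\,\one[W_x=0]$ with respect to its law under $\theta'$. Thus $P'\ge P/e>1/(8eL)$ and $P/P'=\E_{\theta'}[\rho\mid h]$. By~\eqref{eq:transport} at $\theta'$ with $Y=e-\rho$, the contribution is at most $(P-P')^2/P'\le2e^2P'D_x(h,\theta')$.

In both cases we have charged the edge to an endpoint at which $P_h>1/(8eL)$. For given $h$, each grid point is charged at most twice in each direction. By~\eqref{eq:superadditive},
\[
\frac1{|\Gamma|}\sum_h\sum_{\{\theta,\theta'\}}\bigl(f_h(\theta)-f_h(\theta')\bigr)^2\le4e^9\ln(8eL).
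\]

Together with~\eqref{eq:lsi} and~\eqref{eq:entropy-large}, this gives $d\le C_1K^2\log L$ for an absolute constant $C_1$. Take $c=1/(768C_1)$. Since $\log L\le cd$, we must have $K\ge2$. The minimality of $K$ then gives $K^2\le4(K-1)^2<768\eps n/d$, and so $n\ge cd^2/(\eps\log L)$.
\end{proof}

\end{document}
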